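# The limits of response-independent min–max robustification in regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularized least squares is known to be equivalent to min–max robustification if the size of the uncertainty set is fitted to the observed response. We ask whether one compact, symmetric set of perturbations of a given nonzero design can serve for all responses. For the LASSO and the Elastic Net, it cannot. For Ridge regression under Euclidean loss, it can if and only if the design has rank at least two. We then bound the smallest possible radius of such a set in the spectral norm. If the Ridge parameter lies below all nonzero squared singular values, we determine this radius up to absolute constants. It is governed by iterated logarithms of the ratios of consecutive singular values. If the Ridge parameter is at least three times the product of the two largest singular values, the perturbations must be nearly as large as the design itself. The results apply to linear mixed models with given variance parameters.

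**Keywords** Measurement errors · Ridge regression · Robust optimization · Uncertainty sets

## 1 Introduction

Covariates are often recorded with errors whose distribution is unknown. Robust optimization handles this situation by fixing a set of plausible errors and minimizing the loss in the worst case. Let $y\in\mathbb R^n$ be a response vector, $\tilde X\in\mathbb R^{n\times p}$ an observed design, and $\mathbb U\subset\mathbb R^{n\times p}$ an uncertainty set. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The min–max problem is

$$\min_{\beta\in\mathbb R^p}\ \max_{\Delta\in\mathbb U}\ \|y-(\tilde X+\Delta)\beta\|. \tag{1}$$

It is closely related to regularized least squares,

$$\min_{\beta\in\mathbb R^p}\ \|y-\tilde X\beta\|^2+H(\beta). \tag{2}$$

The standard regularizations are $H(\beta)=\lambda\|\beta\|^2$ for Ridge regression, $H(\beta)=\lambda_1\|\beta\|_1$ for the LASSO, and their sum for the Elastic Net, with $\lambda,\lambda_1>0$.

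El Ghaoui and Lebret (1997) and Chandrasekaran et al. (1998) solved (1) for the ball $\{\|\Delta\|\le\varphi\}$. Outside degenerate cases, the solution is a Ridge estimate whose parameter depends on $y$. Xu et al. (2010) and Bertsimas and Copenhaver (2018) identified uncertainty sets for which the worst-case loss is the unsquared loss plus a norm. The latter authors remark in a footnote that the squared loss can be treated with more complicated sets, but the footnote gives no construction. Bertsimas and Ma (2023) obtain Ridge regression exactly by replacing the maximum in (1) with an average.

Burgard et al. (2021, Theorem 1) extended the equivalence to increasing convex functions of norms, which covers all three regularizations. They point out that their extension loses the one-to-one relation between regularization parameters and uncertainty sets. For Ridge regression, their ball has radius

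$$\varphi=\lambda\|\hat\beta\|\big/\|y-\tilde X\hat\beta\|, \tag{3}$$

where $\hat\beta$ is the Ridge estimate. The errors against which the estimate is protected are therefore specified after the response has been seen. A ball of fixed radius does not repair this. Along a singular direction of the design, it gives an objective of the form $|y-s\beta|+\varphi|\beta|$, of which the Ridge estimate is never the unique minimizer.

In this paper, we determine how far the dependence on $y$ can be removed when sets of any shape are allowed. A scaling argument rules out the LASSO and the Elastic Net. Ridge regression, however, solves (1) exactly for a single symmetric set and all $y\in\mathbb R^n$, provided that the design has rank at least two. Our main results are lower bounds on the radius of such sets, with matching constructions in the ranges stated in Sect. 3. The radius is not bounded by any absolute multiple of $\sqrt\lambda$, even when $\lambda$ is small. We are not aware of earlier results on the existence or the size of these sets.

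Section 2 treats existence, and Sect. 3 treats the radius. Section 4 transfers the results to linear mixed models, and Sect. 5 concludes. All proofs are given in Appendices 1 to 7.

## 2 Response-independent min–max robustification

### 2.1 Representable regularizations

Throughout, $\tilde X$ has rank $r\ge1$ and singular values $s_1\ge\dots\ge s_r>0$. We set $s_{r+1}=0$. Let $\mathcal Y\subseteq\mathbb R^n$ be a linear subspace that contains the columns of $\tilde X$.

**Definition 1** A nonempty compact set $\mathbb U=-\mathbb U$ *represents* $H$ on $\mathcal Y$ if (1) and (2) have the same set of minimizers for every $y\in\mathcal Y$. If $\mathcal Y$ is not mentioned, it is $\mathbb R^n$.

The set may depend on $\tilde X$ and $H$. Symmetry expresses that the sign of the error is unknown, and all sets of Burgard et al. (2021) have this property. Without it, the Ridge problem would be trivial: for $r=p$, the single matrix $\lambda\tilde X(\tilde X'\tilde X)^{-1}$ would do.

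**Proposition 1** *Let $H:\mathbb R^p\to\mathbb R$ be convex with $H(0)=0$.*

(i) *No set represents the LASSO or the Elastic Net on $\mathcal Y$.*

(ii) *If $r=p$ and some set represents $H$ on $\mathcal Y$, then $H=h^2$ for a semi-norm $h$.*

(iii) *If $H=h^2$ for a semi-norm $h$ and a unit vector $u$ is orthogonal to $\mathcal Y$, then $\{uw': w'\gamma\le h(\gamma)\text{ for all }\gamma\}$ represents $H$ on $\mathcal Y$.*

Appendix 1 gives the proof. Parts (i) and (ii) remain true without symmetry and with any semi-norm as the loss in (1).

Part (iii) covers centered data, where $u$ is a constant vector. Ridge regression is then robust against a constant offset in each covariate. Mean shifts produce a quadratic penalty in a similar way in anchor regression (Rothenhäusler et al. 2021).

### 2.2 Ridge regression

In Theorem 1 of Burgard et al. (2021), the response is unrestricted and every coefficient is penalized. No vector $u$ as in Proposition 1(iii) is then available. The next result settles this case.

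**Theorem 1** *Let $H(\beta)=\lambda\|\beta\|^2$ with $\lambda>0$, and let $\mathcal Y=\mathbb R^n$.*

(i) *A representing set exists if and only if $r\ge2$.*

(ii) *For every representing set and every $y$, the squared optimal value of (1) is at least the optimal value of (2). A representing set with equality for all $y$ exists if and only if $s_1=s_2$.*

(iii) *If $r=p$, every element of a representing set has the form $\tilde XT$ with $T\in\mathbb R^{p\times p}$.*

The proof is in Appendix 4. For a simple instance, let $\tilde X=I_2$ and $\mathbb U=\{\pm\sqrt\lambda\,J\}$, where $J$ is the rotation by a right angle. The squared worst-case loss is

$$\|y-\beta\|^2+\lambda\|\beta\|^2+2\sqrt\lambda\,|y'J\beta|,$$

and the last term vanishes at the Ridge estimate.

Part (iii) limits the interpretation in terms of measurement errors. If $r=p$, an error matrix with a column outside the column space of $\tilde X$ belongs to no representing set, however small it is.

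## 3 Size of the uncertainty sets

### 3.1 Radius bounds

For $r\ge2$, define

$$R=\inf\Big\{\max_{\Delta\in\mathbb U}\|\Delta\| : \mathbb U\text{ represents }\lambda\|\cdot\|^2\text{ on }\mathbb R^n\Big\}.$$

This is the response-independent counterpart of (3).

**Theorem 2** *Let $r\ge2$. Then*

$$\min\{\sqrt\lambda,\,s_1\}\le R\le s_1 .$$

*The lower bound is an equality if $s_1=s_2$. If $\lambda\ge3s_1s_2$, then $R\ge\frac{\sqrt3}{2}s_1$.*

Appendix 4 contains the proof. The last statement concerns strongly collinear designs, a classical application of Ridge regression. There, the radius must be comparable to $\|\tilde X\|$ even if $\sqrt\lambda$ is much smaller.

To describe $R$ for $\lambda<s_1^2$, let $k\ge1$ be the number of singular values greater than $\sqrt\lambda$. Put

$$\kappa_j=s_j^2/s_{j+1}^2\quad(j<k),\qquad \kappa_k=s_k^2/\lambda .$$

Let $\ell(x)=\max\{1,\log x\}$, and let $\ell^{(i)}$ be its $i$-fold iterate, with $\ell^{(0)}(x)=x$. Define

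$$L=\min_{1\le j\le k}\ell^{(k-j)}(\kappa_j)\ \ge1. \tag{4}$$

**Theorem 3** *Let $r\ge2$ and $0<\lambda<s_1^2$.*

(i) *We have $R\le150\sqrt{\lambda L}$.*

(ii) *If $\lambda\ge6s_1s_{k+1}$, then $R\ge\sqrt{\lambda L}/54$.*

(iii) *If $\lambda\le s_ks_{k+1}/3$, then $\sqrt\lambda\le R\le6\sqrt\lambda$.*

*In particular, for every design of rank $r\ge2$ and every $\lambda<s_r^2$,*

$$\frac{\sqrt{\lambda L}}{54}\le R\le150\sqrt{\lambda L}. \tag{5}$$

Appendix 5 proves the lower bound, and Appendix 6 proves the upper bounds. The constants are independent of $n$, $p$ and the design, and have not been optimized.

The proofs rest on the observation that a representing set confines a random walk with steps of prescribed length and prescribed mean. We show that a small set cannot do so by means of a nested exponential potential. This method is related to the balancing games of Spencer (1977) and to the game for motion by curvature of Kohn and Serfaty (2006). The matching construction is a sum of planar polygons, each of which amplifies the inward drift exponentially and passes it to the next coordinate.

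### 3.2 Examples

For designs of rank two, Theorems 2 and 3 give the following orders, up to absolute constants.

| Range of $\lambda$ | Order of $R^2$ |
|---|---|
| $\lambda<s_2^2$ | $\min\{s_2^2,\ \lambda\,\ell(s_1^2/s_2^2)\}$ |
| $s_2^2\le\lambda\le s_1s_2/3$ | $\lambda$ |
| $\lambda\ge3s_1s_2$ | $s_1^2$ |

If $s_1/s_2$ is large, there is an abrupt transition near $\lambda=s_1s_2$. Multiplying $\lambda$ by nine raises $R$ from order $\sqrt{s_1s_2}$ to order $s_1$.

For rank three and $\lambda<s_3^2$, the order of $R^2$ is

$$\min\big\{s_3^2,\ \lambda\,\ell(s_2^2/s_3^2),\ \lambda\,\ell(\ell(s_1^2/s_2^2))\big\}.$$

Every further singular value adds one logarithm. A single pair of comparable singular values above $\sqrt\lambda$ suffices for $R$ to have order $\sqrt\lambda$. Nevertheless, $R/\sqrt\lambda$ is unbounded in the range $\lambda<s_r^2$ for every fixed $r\ge2$. To see this, choose $\kappa_j$ as the $(r-j)$-fold exponential of a number $t>1$, which gives $L=t$.

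## 4 Linear mixed models

Consider a linear mixed model with random effect design $Z$, random effects $b\sim N(0,G)$, and error variance $\sigma^2>0$. We take $\sigma^2$ and the positive definite matrix $G$ as given, and put $V=ZGZ'+\sigma^2I_n$. The fixed effect step of Burgard et al. (2021) minimizes

$$\|V^{-1/2}(y-\tilde X\beta)\|^2+H(\beta).$$

This is (2) for the design $V^{-1/2}\tilde X$. Hence Sects. 2 and 3 apply, with perturbations measured by $\|V^{-1/2}\Delta\|$. Theorems 1 to 3 cover unrestricted responses. If response and covariates are first centered, as in their Algorithm 1, Proposition 1(iii) applies instead, with $u$ proportional to $V^{1/2}\mathbf 1_n$.

Suppose that $p\ge2$ is fixed, $\tilde X'V^{-1}\tilde X/n$ has a positive definite limit, and $\lambda=n\lambda_n$ with $\lambda_n\to0$. Then $L$ is bounded, so (5) shows that $R$ has exact order $\sqrt{n\lambda_n}$. In contrast, the weighted version of (3) is $O_p(\sqrt n\,\lambda_n)$ if $\hat\beta=O_p(1)$ and the weighted residual mean square has a positive limit in probability. Fixing the set in advance thus increases its radius by at least a factor of order $\lambda_n^{-1/2}$.

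The prediction of random effects also has a response-independent representation.

**Proposition 2** *Let $r=p$, let $u$ be a unit vector in the column space of $\tilde X$, and let $\mathbb U_Z=\{uw':w'Gw\le\sigma^2\}$. For every $y$, the unique solution of*

$$\min_{\beta,\,b}\ \max_{\Delta\in\mathbb U_Z}\|y-\tilde X\beta-(Z+\Delta)b\|$$

*consists of the generalized least squares estimator and the best linear unbiased predictor computed from $\tilde X$ and $Z$.*

The proof is in Appendix 7.

## 5 Conclusion

The equivalence of regularization and min–max robustification can be made independent of the response for Ridge regression on designs of rank at least two. This is impossible for the LASSO and the Elastic Net. For unrestricted responses, we determined the order of the smallest radius whenever $\lambda\ge s_1^2$, $\lambda\ge6s_1s_{k+1}$, or $\lambda\le s_ks_{k+1}/3$.

In the remaining range $s_ks_{k+1}/3<\lambda<6s_1s_{k+1}$, our bounds need not match. It is also open whether a fixed set exists when the variance parameters are estimated from the same response.

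## Appendix 1: Proof of Proposition 1

For $t\ne0$, replacing $y$ by $ty$ multiplies the solution set of (1) by $t$.

(i) Take $y\ne0$ in the column space of $\tilde X$. For both regularizations, zero solves (2) for the response $ty$ exactly if $2|t|\,\|\tilde X'y\|_\infty\le\lambda_1$. This holds for small $|t|$ and fails for large $|t|$, which contradicts the scaling property.

(ii) Fix $\beta$ and a subgradient $w\in\partial H(\beta)$. Then $\beta$ is the unique solution of (2) for $y=\tilde X\beta+\tilde X(\tilde X'\tilde X)^{-1}w/2$. Hence $t\beta$ is the solution for $ty$, which means $tw\in\partial H(t\beta)$. Integration in $t$ gives $H(t\beta)=t^2w'\beta/2$. So $H$ is convex, even and homogeneous of degree two. It is therefore nonnegative, and $\sqrt H$ is the gauge of the symmetric convex set $\{H\le1\}$.

(iii) Since $u$ is orthogonal to $y-\tilde X\beta$, the squared worst-case loss is $\|y-\tilde X\beta\|^2+h(\beta)^2$. ∎

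## Appendix 2: Reduction and necessary conditions

Appendices 2 to 6 concern Ridge regression with $\mathcal Y=\mathbb R^n$. Dividing $y$, $\tilde X$ and $\mathbb U$ by $\sqrt\lambda$, we assume $\lambda=1$. Put

$$S=\operatorname{diag}(s_1,\dots,s_r),\qquad C=S^{-1},\qquad A=S+C,\qquad B=CA^{-1}.$$

The diagonal entries of $C$, $A$ and $B$ are $c_j=1/s_j$, $a_j=s_j+c_j$ and $b_j=1/(1+s_j^2)$. The coordinate vectors are $e_j$. All random elements below take finitely many values.

**Lemma 1** *A representing set exists for $\tilde X$ if and only if one exists for the design $S$, and $R$ is the same for both. Passing between the two designs preserves the difference of the optimal values in Theorem 1(ii). Moreover, Theorem 1(iii) holds.*

*Proof* Write $\tilde X=PSQ'$ with $P'P=Q'Q=I_r$, and let $\mathbb U$ be representing for $\tilde X$. Every $\beta$ in the range of $Q$ is the Ridge estimate for some $y_0$. It is also the estimate for $y_0+tz$ whenever $P'z=0$. Comparing its worst-case loss with that of zero gives

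$$\|(\tilde X+\Delta)\beta\|^2\le2(y_0+tz)'(\tilde X+\Delta)\beta\qquad(t\in\mathbb R,\ \Delta\in\mathbb U).$$

Hence $z'\Delta\beta=0$, so $\Delta Q=PP'\Delta Q$. This proves Theorem 1(iii). Restricting (1) to the range of $Q$ now shows that $P'\mathbb UQ$ is representing for $S$. Its radius is at most that of $\mathbb U$.

Conversely, let $\mathbb U_0$ be representing for $S$. For $\varepsilon>0$, take all matrices $P\Delta_0Q'+\varepsilon F(I-QQ')$ with $\Delta_0\in\mathbb U_0$ and $\|F\|\le1$. The worst-case loss is

$$\Big(\|(I-PP')y\|^2+\max_{\Delta_0\in\mathbb U_0}\|P'y-(S+\Delta_0)Q'\beta\|^2\Big)^{1/2}+\varepsilon\|(I-QQ')\beta\|.$$

Its unique minimizer is the Ridge estimate, and the radius grows by at most $\varepsilon$. In both directions, the squared value of (1) and the value of (2) differ from their reduced versions by the same term $\|(I-PP')y\|^2$. ∎

From now on the design is $S$. For $y=A\beta$, the Ridge estimate is $\beta$, its residual is $C\beta$, and the optimal value of (2) is $\beta'CA\beta$.

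**Lemma 2** *Let $\mathbb U$ be representing, let $\nu(\gamma)=\max_{\Delta\in\mathbb U}\|(C-\Delta)\gamma\|$, and let $\beta\ne0$.*

(a) *There is a random $\Delta\in\mathbb U$ such that $M=C-\Delta$ satisfies*

$$\|M\beta\|=\nu(\beta),\qquad \beta'C\Delta\beta\le0,\qquad \mathrm E\,(A-M)'M\beta=0 .$$

(b) *We have $\|\beta\|^2\le\beta'CA\beta\le\nu(\beta)^2<\|A\beta\|^2$.*

*Now let $\Pi$ project on the first $m\le r$ coordinates, and suppose that $\Pi\beta=\beta$.*

(c) *Every $\Delta\in\mathbb U$ satisfies $\|(I-\Pi)\Delta\beta\|^2\le2s_{m+1}^2\|A\beta\|^2$.*

(d) *Let $K=\{\Pi(C-\Delta)'v:\Delta\in\mathbb U,\ \|v\|\le1\}$. If $w$ is the only maximizer of $\beta'w$ on $K$, then the random unit vector $u=M\beta/\nu(\beta)$ satisfies*

$$\mathrm E\,\Pi u=A^{-1}w,\qquad w-2\Pi Cu\in K .$$

*Proof* (a) We use the following standard rule (Hiriart-Urruty and Lemaréchal 2001, Sect. D.4.4). Consider differentiable convex functions indexed by a compact set, with jointly continuous values and gradients. The subdifferential of their maximum is the convex hull of the gradients of the active functions.

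Apply this to the square of (1) with $y=A\beta$, and note that $S+\Delta=A-M$. This gives the first and third claims. The second follows from $\|(C-\Delta)\beta\|\ge\|(C+\Delta)\beta\|$, which holds because $-\Delta\in\mathbb U$.

(b) The first inequality follows from $CA=I+C^2$. The last holds because zero does not solve (1) for $y=A\beta$.

For the middle inequality, put $\beta_t=\exp(tB)\beta$. The function $t\mapsto\nu(\beta_t)^2$ is locally Lipschitz. Take $M$ from (a) at $\beta_t$. Then $\nu(\gamma)^2\ge\mathrm E\|M\gamma\|^2$ for all $\gamma$, with equality at $\beta_t$. Wherever the derivative exists, it therefore satisfies

$$\frac{d}{dt}\nu(\beta_t)^2=2\,\mathrm E\,\beta_t'BM'M\beta_t=2\,\mathrm E\,\beta_t'CM\beta_t\ge2\|C\beta_t\|^2=\frac{d}{dt}\beta_t'CA\beta_t .$$

Integrate over $(-\infty,0]$.

(c) The case $m=r$ is trivial. Otherwise, let $v$ be a unit vector with $\Pi v=0$. By (b), $\|B\pm\Delta A^{-1}\|\le1$. The parallelogram identity gives

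$$\|A^{-1}\Delta'v\|^2\le1-\|Bv\|^2\le1-b_{m+1}^2\le2s_{m+1}^2 .$$

Now apply the Cauchy–Schwarz inequality to $v'\Delta\beta=(A^{-1}\Delta'v)'A\beta$.

(d) The maximum of the linear form on $K$ is $\nu(\beta)$, and it is attained at $\Pi M'u$. Hence $\Pi M'u=w$. The last identity in (a) gives the mean of $\Pi u$. Finally, $w-2\Pi Cu=\Pi(C+\Delta)'(-u)\in K$ by symmetry. ∎

## Appendix 3: A sufficient condition

A *certificate* for $S$ is a compact set $\mathcal M$ of matrices, together with a norm $\nu$, that has two properties.

- **(C1)** For $M\in\mathcal M$ and $\gamma\ne0$, we have $\|M\gamma\|\le\nu(\gamma)$ and $\|(M-2C)\gamma\|<\nu(\gamma)$.
- **(C2)** For each $\beta$, some random $M\in\mathcal M$ satisfies $\|M\beta\|=\nu(\beta)$ and $\mathrm E\,(A-M)'M\beta=0$.

Its *size* is $\max_{M\in\mathcal M}\|C-M\|$.

Since $\|I-2B\|<1$, the set $\{A\}$ with $\nu(\gamma)=\|A\gamma\|$ is a certificate of size $\|S\|$. We call it the trivial certificate. Certificates for diagonal blocks of $S$ can be combined by taking block diagonal matrices and adding the squared norms. The resulting size is the largest of the individual sizes.

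**Lemma 3** *If $r\ge2$ and $S$ has a certificate of size $\rho$, then a representing set exists and $R\le\rho$.*

*Proof* By (C2), $\nu(\beta)^2=\mathrm E\,(A\beta)'M\beta$, so $\nu(\beta)\le\|A\beta\|$. By compactness, there is $\varepsilon>0$ with $\|(M-2C)\gamma\|\le(1-\varepsilon)\nu(\gamma)$ for all $M$ and $\gamma$.

Let $O$ rotate a uniformly chosen coordinate plane by the angle $\pm\vartheta$, with a fair random sign. Then $\mathrm E\,O=\mu I$, where $\mu=1-2(1-\cos\vartheta)/r$. For small $\vartheta>0$, we have $0<\mu<1$, and all matrices $\bar M=\mu OM$ satisfy

$$\|\bar M\gamma\|\le\mu\nu(\gamma),\qquad\|(\bar M-2C)\gamma\|\le\mu\nu(\gamma).$$

Let $\mathbb U$ consist of all matrices $\pm(C-\bar M)$. For $y=A\beta$, the possible residuals at $\beta$ are $\bar M\beta$ and $(2C-\bar M)\beta$. The worst-case loss at $\beta$ is thus $\mu\nu(\beta)$.

Take $M$ from (C2), independent of $O$. Then $\mathrm E\,(A-\bar M)'\bar M\beta=\mu^2\,\mathrm E\,(A-M)'M\beta=0$. Also, $\|(A-\bar M)\gamma\|\ge(1-\mu)\|A\gamma\|$. The squared worst-case loss at $\beta+\gamma$ is therefore at least

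$$\mathrm E\|\bar M\beta-(A-\bar M)\gamma\|^2\ge\mu^2\nu(\beta)^2+(1-\mu)^2\|A\gamma\|^2 .$$

So $\beta$ is the unique minimizer. The radius of $\mathbb U$ tends to $\rho$ as $\vartheta\to0$. ∎

## Appendix 4: Proofs of Theorems 1 and 2

**Existence.** For $r\ge2$, the trivial certificate and Lemma 3 give existence and $R\le s_1$. For $r=1$, suppose that a representing set exists, and apply Lemma 2(d) with $\beta=1$. Here $K=[-w,w]$ with $w=\nu(1)$, so $w-2c_1u\in K$ forces $u=1$. Then $\nu(1)=a_1$, contrary to Lemma 2(b).

**Optimal values.** The inequality in Theorem 1(ii) is Lemma 2(b). Suppose that equality always holds, and apply Lemma 2(d) with $m=r$ and $\beta=e_1$. The set $K$ lies in the ellipsoid $\{x:x'(CA)^{-1}x\le1\}$, and the unique maximizer is $w=\sqrt{c_1a_1}\,e_1$. The two conclusions of the lemma give

$$\mathrm E\,u_1=\sqrt{b_1},\qquad u'Bu\le\sqrt{b_1}\,u_1 .$$

Thus $u_1>0$ and $\mathrm E\,u'Bu\le b_1$. If $s_1>s_2$, then $b_1<b_j$ for $j>1$, which forces $u=e_1$. This contradicts $\mathrm E\,u_1<1$.

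Conversely, let $s_1=s_2$ and

$$\mathbb U=\{\Delta: C\Delta\text{ is skew-symmetric},\ \|\Delta\|\le1\}.$$

For $y=A\beta$, every squared residual at $\beta$ equals $\|C\beta\|^2+\|\Delta\beta\|^2\le\beta'CA\beta$. The case $\beta=0$ is clear, so by scaling let $\|\beta\|=1$. Choose a unit vector $v\perp\beta$ in the span of $e_1,e_2$, and put $\Delta=v\beta'-S\beta v'/s_1$. Then $C\Delta$ is skew-symmetric and

$$\Delta'\Delta=\beta\beta'+s_1^{-2}\|S\beta\|^2vv',$$

so $\Delta\in\mathbb U$. Averaging over $\pm\Delta$ bounds the squared worst-case loss at $\gamma$ from below by $\|y-S\gamma\|^2+\|\Delta\gamma\|^2$. This function is strictly convex. It has zero gradient and value $\beta'CA\beta$ at $\beta$. Hence $\mathbb U$ is representing, the optimal values agree, and $R\le1$.

**Lower bounds.** Apply Lemma 2(a) with $\beta=e_1$, and put $d=-\Delta e_1$. Then $d_1\ge0$ and $\mathrm E\,(s_1e_1-d)'(c_1e_1+d)=0$. Some value of $d$ therefore satisfies

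$$\|d\|^2\ge1+(s_1-c_1)d_1 . \tag{6}$$

If $s_1\ge1$, this gives $\|d\|\ge1$. If $s_1<1$, then $d_1\le\|d\|$ gives $(\|d\|-s_1)(\|d\|+c_1)\ge0$. Thus $R\ge\min\{1,s_1\}$. Together with the two upper bounds above, this gives equality for $s_1=s_2$.

Finally, let $3s_1s_2\le1$. We may assume $s_1>1$, since otherwise $R=s_1$. Lemma 2(c) gives $\|d\|^2-d_1^2\le8s_1^2s_2^2<1$. With (6) and $d_1\ge0$, this implies $d_1>s_1-c_1$. Using (6) again,

$$\|d\|^2\ge s_1^2-1+s_1^{-2}\ge\tfrac34s_1^2 .\qquad∎$$

## Appendix 5: Proof of Theorem 3(ii)

Let $\mathbb U$ be representing with radius $\rho$. By Theorem 2, $\rho\ge1$. Put $\varrho=\rho+2$, and regard the set $K$ of Lemma 2(d), with $m=k$, as a subset of $\mathbb R^k$. Its points have norm at most $\varrho-1$. Define

$$\theta_k=6\varrho,\qquad\theta_{j-1}=\exp(6\varrho\theta_j)\quad(2\le j\le k).$$

We claim that $\kappa_j<9\theta_j^2$ for some $j\le k$. Since $\ell(9\theta_{j-1}^2)\le9\theta_j^2$, the claim gives $L\le9\theta_k^2\le(54\rho)^2$, as required. Suppose instead that $\kappa_j\ge9\theta_j^2$ for all $j\le k$. In particular, $s_j\ge3\theta_j$.

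**The potential.** For $w\in\mathbb R^k$, let $\phi_k(w)=w_k$ and, for $j=k,\dots,2$,

$$q_j(w)=2\exp\{\theta_j(\phi_j(w)+\varrho)\},\qquad \phi_{j-1}(w)=w_{j-1}+\frac{q_j(w)}{\kappa_{j-1}\theta_j}.$$

If $|\phi_j(w)|\le\varrho$, then $4\theta_j\le\exp(\varrho\theta_j)$ gives

$$2\le q_j(w)\le\frac{\sqrt{\theta_{j-1}}}{2\theta_j}, \tag{7}$$

and hence $|\phi_{j-1}(w)-w_{j-1}|\le1$. By downward induction, (7) holds on $K$ for all $j\ge2$.

Let $w$ maximize $\phi_1$ on $K$. Write $q_j=q_j(w)$ and $\beta=\nabla\phi_1(w)$, so that $\beta_1=1$. For $\bar w\in K$, strict convexity of the exponential gives

$$\phi_{j-1}(\bar w)-\phi_{j-1}(w)\ge\bar w_{j-1}-w_{j-1}+\frac{q_j}{\kappa_{j-1}}\big(\phi_j(\bar w)-\phi_j(w)\big),$$

with equality only if $\phi_j(\bar w)=\phi_j(w)$. Chaining these inequalities yields

$$0\ge\phi_1(\bar w)-\phi_1(w)\ge\beta'(\bar w-w).$$

If the right side is zero, all $\phi_j$ agree at $\bar w$ and $w$, so $\bar w=w$. Thus Lemma 2(d) applies to $\beta$, extended by zeros. It provides a random unit vector $u\in\mathbb R^r$ with $w-2\Pi Cu\in K$ and $|s_j\mathrm E\,u_j|\le\varrho$ for $j\le k$. Since $\|A\beta\|\le2s_1\|\beta\|$, Lemma 2(b,c) also gives

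$$\sum_{j>k}u_j^2\le8s_1^2s_{k+1}^2\le\tfrac29 . \tag{8}$$

**The increments.** Put $x_j=s_j\{\phi_j(w-2\Pi Cu)-\phi_j(w)\}$. Then $x_1\le0$, $x_k=-2u_k$, and

$$x_{j-1}=-2u_{j-1}+\frac{q_j}{\sqrt{\kappa_{j-1}}}\,\psi_j(x_j),\qquad \psi_j(x)=\frac{s_j}{\theta_j}\big(e^{\theta_jx/s_j}-1\big).$$

For $|x|\le3$, the exponent lies in $[-1,1]$. Hence $|\psi_j(x)|\le6$ and $\psi_j(x)\ge x+\theta_jx^2/(3s_j)$. Downward induction with (7) shows that

$$|x_j+2u_j|\le\theta_j^{-1/2},\qquad|x_j|\le3\qquad(j\le k). \tag{9}$$

The numbers $D_j=s_j\mathrm E\,x_j$ therefore satisfy

$$D_{j-1}\ge-2\varrho+q_j\big(D_j+\tfrac13\theta_j\mathrm E\,x_j^2\big). \tag{10}$$

We use (10) in both directions. First, $D_k\ge-2\varrho\ge-\theta_k$. If $D_j\ge-\theta_j$, then (7) and (10) give $D_{j-1}\ge-2q_j\theta_j\ge-\sqrt{\theta_{j-1}}$. So $D_j\ge-\sqrt{\theta_j}$ for all $j<k$.

Second, $D_1\le0$. If $D_{j-1}\le2\varrho$, then (10) and $q_j\ge2$ give

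$$D_j+\tfrac13\theta_j\mathrm E\,x_j^2\le2\varrho . \tag{11}$$

By induction, (11) holds for all $2\le j\le k$.

**The contradiction.** We now bound each coordinate of $u$.

- If $k\ge2$, then (11) gives $\mathrm E\,x_k^2\le2$, so $\mathrm E\,u_k^2\le1/2$. If $k=1$, then $u_1\ge0$, so $\mathrm E\,u_1^2\le\varrho/s_1\le1/2$.
- For $1<j<k$, (11) gives $\mathrm E\,x_j^2\le6\theta_j^{-1/2}$. By (9), $\mathrm E\,u_j^2\le4\theta_j^{-1/2}$.
- For $j=1<k$, (9) and $x_1\le0$ give $u_1^2\le|u_1|\le u_1+\theta_1^{-1/2}$. Hence $\mathrm E\,u_1^2\le2\theta_1^{-1/2}$.

For $k\ge2$, we have $\theta_{k-1}=e^{36\varrho^2}$ and $\theta_{j-1}\ge4\theta_j$. Together with (8), we obtain the contradiction

$$1=\mathrm E\|u\|^2\le\tfrac29+\tfrac12+4\sum_{j<k}\theta_j^{-1/2}<1 .\qquad∎$$

## Appendix 6: Proof of Theorem 3(i) and (iii)

In this appendix, $A$, $B$ and $C$ are restricted to the leading block under consideration. If $s_j>1$, then

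$$0<2b_j<1,\qquad(1-2b_j)^2+c_j^2=1-4a_j^{-2}+c_j^2<1 . \tag{12}$$

For a unit vector $u$, splitting into the components along and orthogonal to $u$ gives

$$\|(uw'-2C)\gamma\|^2\le\big((w-2Cu)'\gamma\big)^2+4\|C\gamma\|^2 . \tag{13}$$

**Lemma 4** *Suppose that $s_m>1$, or that $m\ge2$, $s_m\le1$ and $s_{m-1}s_m\ge3$. Then the leading block of order $m$ has a certificate of size at most $s_m+5$.*

*Proof* Let $J$ project on the first $m-1$ coordinates. Put

$$\mathcal Z=\{z:\|z\|\le1,\ \|JAz\|\le2\},\qquad\nu(\gamma)=\max_{z\in\mathcal Z}z'A\gamma ,$$

and let $\mathcal M$ consist of the matrices $zz'A$ for unit vectors $z\in\mathcal Z$. Every extreme point of $\mathcal Z$ is a unit vector, since otherwise its last coordinate could be varied in both directions. Choosing an extreme maximizer $z$ gives (C2), because $(A-zz'A)'z=0$.

The first inequality in (C1) is clear. For the second, it suffices to show that the symmetric matrix $T=zz'-2B$ maps the unit ball into the interior of $\mathcal Z$. Apply (13) with $u=z$ and $w=Az$. For $\gamma=J\gamma\ne0$, this and (12) give

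$$\|TA\gamma\|^2\le4\|(I-2B)\gamma\|^2+4\|C\gamma\|^2<4\|\gamma\|^2 .$$

Thus $\|JAT\|<2$. It remains to show $\|T\|<1$.

The matrix $I-T$ is positive definite. So is $I+T$ if $s_m>1$. In the other case, put $\epsilon=\|Jz\|$, so that $\epsilon<2/s_{m-1}\le2s_m/3$. We have $1-2b_j\ge4/5$ for $j<m$, and $1-2b_m\ge s_m^2-1$. Hence

$$v'(I+T)v\ge\tfrac45\|Jv\|^2-2\epsilon\|Jv\|\,|v_m|+(s_m^2-\epsilon^2)v_m^2 .$$

This is positive for $v\ne0$, because $\epsilon^2<\frac45(s_m^2-\epsilon^2)$.

For the size, note that $\|(C-zz'A)J\|\le3$. The last column of $C-zz'A$ is $-s_me_m+a_m(e_m-z_mz)$. Its norm is at most $s_m+a_m\|Jz\|$, and $a_m\|Jz\|\le2$ in both cases. ∎

**Lemma 5** *Let $s_k^2>L$. There is a polytope $\mathcal P\subset\mathbb R^k$, invariant under sign changes of coordinates, on which $\|4Cx\|\le140\sqrt L$ and which has the following property. Every linear form has a maximizer $x\in\mathcal P$ such that*

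$$(I-2B)x\pm\xi\in\mathcal P\quad\text{for some }\xi\text{ with }\|\xi\|\ge1 .$$

*Proof* **Parameters.** Let $E_k=L$ and $E_{j-1}=\exp(E_j)$. By (4), some index $i$ satisfies $\kappa_i\le E_i$. Take the largest one. Then $i<k$, and $s_j^2>E_j$ for $i<j\le k$. Put

$$\omega_i=\omega_k=2\sqrt L,\qquad\omega_j=2E_j^{-1/2}\ \ (i<j<k),\qquad\omega_j=0\ \ (j<i).$$

Let $N_j=\lceil\omega_js_j\rceil$ and $d_j=N_j/s_j^2$. Starting from $\delta_k=d_k$, define for $j=k,\dots,i+1$ and $0\le l\le N_j$

$$\alpha_{j,l}=\frac{d_{j-1}}{\delta_j}\big((1+\delta_j)^l-1\big),\qquad\delta_{j-1}=d_{j-1}(1+\delta_j)^{N_j}.$$

These numbers satisfy

$$\alpha_{j,l+1}=(1+\delta_j)\alpha_{j,l}+d_{j-1},\qquad\delta_j\alpha_{j,N_j}=\delta_{j-1}-d_{j-1}. \tag{14}$$

Call a level $j\in\{i+1,\dots,k\}$ *terminal* if $\delta_j\ge1$ or $\alpha_{j,N_j}\ge1$.

We have $N_k\delta_k\ge4E_k$. If $j>i+1$, $\delta_j<1$ and $N_j\delta_j\ge4E_j$, then $1+\delta_j\ge2^{\delta_j}$ gives

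$$N_{j-1}\delta_{j-1}\ge\omega_{j-1}^2\,16^{E_j}\ge4E_{j-1}.$$

So $N_j\delta_j\ge4E_j$ holds at every level that has no terminal level above it. If no level were terminal, then with $E=E_{i+1}\ge1$,

$$\alpha_{i+1,N_{i+1}}\ge d_iN_{i+1}\frac{16^E-1}{4E}\ge\frac{16^E-1}{E^{3/2}e^{E/2}}\ge1 .$$

Here we used that $(2^t-1)/t$ is increasing and that $d_iN_{i+1}\ge\omega_i\omega_{i+1}\kappa_i^{-1/2}\ge4(Ee^E)^{-1/2}$. This contradiction shows that a largest terminal level $j_0$ exists.

**The polytope.** We attach an ordered list of pairs $(\alpha,\tau)\in[0,1]^2$ to each level $j\ge j_0$.

- For $j>j_0$, the list is $(\alpha_{j,l},1)$ for $l=0,\dots,N_j$.
- For $j=j_0$ with $\delta_j<1$, it is $(\min\{\alpha_{j,l},1\},1)$ for $l=0,\dots,N_j$, followed by $(1,\max\{1-l\delta_j,0\})$ for $l=1,\dots,N_j$. This list runs from $(0,1)$ through $(1,1)$ to $(1,0)$.
- For $j=j_0$ with $\delta_j\ge1$, it is empty.

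A pair at level $j$ defines the rhombus with vertices $\pm\alpha e_{j-1}$ and $\pm\tau e_j$. Let $\mathcal P$ be the Minkowski sum of all these rhombi and the box $\prod_j[-N_j,N_j]$.

Level $j$ has at most $3N_j$ rhombi. Moreover, $N_j/s_j\le3\omega_j/2$ and $\sum_{j<k}E_j^{-1/2}<0.9$. On $\mathcal P$, we thus have

$$\|4Cx\|\le16\sum_jN_j/s_j\le24\big(4\sqrt L+1.8\big)\le140\sqrt L .$$

**The maximizer.** By sign invariance, we may assume that the linear form has nonnegative coefficients. In each rhombus, select a maximizing vertex. Call the rhombus *low* if this vertex is $\tau e_j$, and *high* if it is $\alpha e_{j-1}$. We always take $(0,1)$ as low and $(1,0)$ as high. Let $x$ be the sum of the selected vertices and $N=(N_1,\dots,N_k)'$.

Vector inequalities are meant coordinatewise. For $t\in[0,1]$, a *move* adds $t(\alpha e_{j-1}-\tau e_j)$ in a low rhombus, or subtracts it in a high one. Moves in distinct rhombi lead from $x$ to a point $x^*\in\mathcal P$ with $x^*\ge N$.

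Let $j$ be the largest level at which a low rhombus is directly followed by a high one. If there is none, then $\delta_{j_0}\ge1$, and we set $j=j_0$. At each level $l>j$, all rhombi are low. Move the last one with $t=\delta_l$. By (14), these moves lead to

$$\bar x=x+\delta_je_j-\sum_{l\ge j}d_le_l .$$

Since $x\ge N$ and $2b_l\ge s_l^{-2}$,

$$0\le(I-2B)x\le\bar x-\delta_je_j-d_{j-1}e_{j-1}. \tag{15}$$

If $\delta_j\ge1$, take $\xi=e_j$. Then both vectors $(I-2B)x\pm\xi$ are at most $\bar x$.

Otherwise, let $(\alpha,\tau)$ and $(\alpha^+,\tau^+)$ be consecutive low and high pairs at level $j$. Take $\xi=\alpha e_{j-1}-\tau e_j$. By (15), $(I-2B)x+\xi$ is at most the point reached from $\bar x$ by the full move in the low rhombus. Likewise, $(I-2B)x-\xi$ is at most the point reached by the move $t$ in the high rhombus, provided that

$$t\alpha^+\le\alpha+d_{j-1},\qquad t\tau^+\ge\tau-\delta_j .$$

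If $\tau=\tau^+=1$, this holds for $t=1-\delta_j$ by (14). In the remaining case, $\alpha=\alpha^+=1$, and it holds for $t=1$.

In all cases, $\|\xi\|_\infty=1$, and $\xi$ is supported on coordinates with $N_l\ge1$. Each of the vectors $(I-2B)x\pm\xi$ therefore lies between $-N$ and some $x^*\in\mathcal P$ with $x^*\ge N$. By convexity and sign invariance, it belongs to $\mathcal P$. ∎

**Proof of Theorem 3(iii).** Combine Lemma 4 for $m=k+1$ with the trivial certificate on any remaining coordinates. The size is at most $6$, so Lemma 3 gives $R\le6$. The lower bound is part of Theorem 2. ∎

**Proof of Theorem 3(i).** The trivial certificate on the coordinates beyond $k$ has size at most one. By Lemma 3, it suffices to find a certificate of size at most $150\sqrt L$ for the leading block of order $k$. If $s_k<142\sqrt L$, Lemma 4 provides it.

Let $s_k\ge142\sqrt L$. Let $\nu_1$ be the support function of $4C\mathcal P$, and put $\nu(\gamma)=\nu_1(\gamma)+2\|\gamma\|$. Given a unit vector $\beta$, take $x$ and $\xi$ from Lemma 5 for the linear form $x\mapsto4\beta'Cx$. Put $w=4Cx+2\beta$. Then

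$$|w'\gamma|\le\nu(\gamma)\ \text{ for all }\gamma,\qquad w'\beta=\nu(\beta),\qquad\|w\|\le142\sqrt L .$$

In particular, $\|A^{-1}w\|<1$. The line $A^{-1}w+t\xi$ meets the unit sphere at one negative and one positive value of $t$, both with $|t|\le2$. Choose $u$ randomly from these two points so that $\mathrm E\,u=A^{-1}w$, and put $M=uw'$. Then $\|M\gamma\|\le\nu(\gamma)$, with equality at $\beta$, and

$$\mathrm E\,(A-M)'M\beta=\nu(\beta)\,(A\,\mathrm E\,u-w)=0 .$$

Moreover,

$$w-2Cu=4C\big\{(I-2B)x-t\xi/2\big\}+2(I-2B)\beta ,$$

and the vector in braces lies in $\mathcal P$ by convexity. Hence $|(w-2Cu)'\gamma|\le\nu_1(\gamma)+2\|(I-2B)\gamma\|$. By (13), the triangle inequality in $\mathbb R^2$, and (12),

$$\|(M-2C)\gamma\|\le\nu_1(\gamma)+2\big(\|(I-2B)\gamma\|^2+\|C\gamma\|^2\big)^{1/2}<\nu(\gamma)\qquad(\gamma\ne0).$$

The middle expression does not depend on $M$. The closure of the set of all these matrices is therefore a certificate, and its size is at most $1+142\sqrt L$. ∎

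## Appendix 7: Proof of Proposition 2

Put $z=y-\tilde X\beta-Zb$ and $h(b)=\sigma(b'G^{-1}b)^{1/2}$. The squared worst-case loss is

$$\|z\|^2+h(b)^2+2|u'z|\,h(b).$$

The sum of the first two terms is strictly convex. Its normal equations are the mixed model equations, whose solution is the generalized least squares estimator together with the best linear unbiased predictor (Henderson 1975). These equations include $\tilde X'z=0$, so the nonnegative third term vanishes at that solution. ∎
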